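# When Can the Weights of a Deep Tree Network Depend Continuously on a Compositional Target?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary tree network can approximate the compositional functions with weights that depend continuously on the target if and only if each inner node has at least as many channels as there are inputs below it. Under this threshold no number of units and no fixed number of restarts is enough. With many channels, continuous weights achieve the rate known for discontinuous ones: $\epsilon^{-2/m-o(1)}$ units for accuracy $\epsilon$ and smoothness $m$.

## 1 Deep and shallow networks under the same rules

### 1.1 Introduction

Poggio, Mhaskar, Rosasco, Miranda and Liao [1] contrast two estimates. Shallow networks approximate $m$-smooth functions of $n$ variables with $O(\epsilon^{-n/m})$ units. A tree network approximates compositions of $m$-smooth bivariate functions with $O(\epsilon^{-2/m})$ units.

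The first estimate is called optimal by appeal to nonlinear widths [2], which admit only methods whose parameters depend *continuously on the target*. The second estimate is not held to this condition. Its weights are computed from the constituent functions, which the target does not determine.

We ask whether the deep network passes the test imposed on the shallow one. The answer depends on the number of *channels*, that is, real outputs per node.

1. The one-channel network of [1] fails. However many units it has, every continuous choice of weights does no better than the zero function on some quadratic polynomial. The same is true whenever one inner node has fewer channels than inputs below it, and this threshold is exact (Theorem 1).
2. With many channels the network passes. It avoids the curse of dimensionality and keeps the exponent $2/m$ (Theorem 2).
3. Under the threshold, taking the best of several runs works only if the number of runs grows as a power of $1/\epsilon$. For $m=1$ that number is $\epsilon^{-2+o(1)}$ (Theorem 3).

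## 2 Previous theoretical work

Mhaskar's shallow networks [3] have coefficients that are linear in the target, so they pass the test. Mhaskar and Poggio [4] note that constituents may not be unique, and therefore treat a compositional function as the list of its constituents. Later constructions [5, 6, 7] also start from such a list.

Other known limits on continuity are of a different kind. Kainen, Kůrková and Vogt [8] rule out continuous *best* approximation. Petersen, Raslan and Voigtlaender [9] show that nearby network functions need not have nearby weights. Yarotsky [10] shows that continuity can slow the rate of convergence. Here it prevents convergence altogether, on the class for which the architecture was designed. A related impossibility result, for canonicalization under a group, is due to Dym, Lawrence and Siegel [11]. Counting continuous branches by cup products goes back to Lusternik, Schnirelmann and Schwarz, and was applied to algorithms by Smale [12]. For joins and equivariant extensions see [13].

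The positive result uses the fact that compositional functions are close to tree tensors of low rank (Bachmayr, Nouy and Schneider [14]) and Grasedyck's root-to-leaves truncation [15]. In Hilbert norms, soft thresholding makes such truncation continuous [16]. For the sup norm we average sampling operators and then take powers, borrowing the classical principle that powers of 2-summing operators are nearly of low rank [17]. An auxiliary dimension bound, proved in the Appendix, builds on Cohen, DeVore, Petrova and Wojtaszczyk [18].

## 3 Function approximation with continuous weights

### 3.1 Degree of approximation

Let $I=[-1,1]$, let $n=2^l\ge4$, and let $m\ge1$ be an integer. The norm $\|\cdot\|$ on functions is the sup norm. Positive constants $C,c$ depend only on $m$ and may change from line to line.

As in [1], $W_m^2$ consists of the $h\in C^m(I^2)$ with $\sum_{|\mathbf k|\le m}\|D^{\mathbf k}h\|\le1$. The class $W_m^{n,2}$ consists of compositions of such functions along the complete binary tree with $n$ leaves. We write $K$ for its closure in $C(I^n)$.

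A non-leaf node $v$ has children $v',v''$. The number of leaves below $v$ is $n_v$. A node is *inner* if it is neither a leaf nor the root.

Let $\sigma$ be infinitely differentiable and not a polynomial. A *tree network* has $q_v$ channels at node $v$, with $q_v=1$ at the leaves and the root. A leaf outputs its variable, and every other node outputs
$$G_v=\sum_{i=1}^{N_v}c_i\,\sigma\big(\langle w_i,(G_{v'},G_{v''})\rangle+b_i\big),\qquad c_i\in\mathbb R^{q_v}.$$
The complexity is the number of units $N=\sum_vN_v$. We write $P_\theta$ for the function computed with weights $\theta$. The network of [1] has $q_v=1$ everywhere.

**Definition 1.** For a fixed architecture, a *rule* is a continuous map $f\mapsto\theta(f)$ from $K$ to the weights. The error of $R$ rules is
$$E(\theta_1,\dots,\theta_R)=\max_{f\in K}\ \min_{i\le R}\ \|f-P_{\theta_i(f)}\|.$$

For $0<\epsilon\le1/2$ put
$$\Lambda=n\log(n/\epsilon),\qquad \omega=\exp\big(C\sqrt{\Lambda\log\Lambda}\big).$$
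Thus $\omega=\epsilon^{-o(1)}$ for fixed $n$, and $\omega$ is subexponential in $n$ for fixed $\epsilon$.

### 3.2 Tree networks and their channels

We use three standard facts.

- **Propagation.** Each constituent maps $I^2$ to $I$ and is 1-Lipschitz for the max norm. So members of $K$ are 1-Lipschitz and bounded by 1, and $K$ is compact. Changing every constituent by at most $\delta$, while keeping values in $I$, changes $f$ by at most $l\delta$.

- **Entropy.** By propagation and the Kolmogorov–Tikhomirov bound [19], for $0<\eta\le1$ the set $K$ has an $\eta$-net in $W_m^{n,2}$ with at most $e^{H(\eta)}$ elements, where $H(\eta)=Cn(l/\eta)^{2/m}\ge1$.

- **Polynomials** [3, 1]. There is a $b$ at which no derivative of $\sigma$ vanishes. By finite differences, each monomial $s^it^j$ with $i,j<r$ is a locally uniform limit, as $\delta\to0$, of linear combinations of the same $r^2$ units $\sigma(b+\delta(i's+j't))$, $0\le i',j'<r$. In particular, four units approximate a product arbitrarily well. With Jackson's theorem and propagation this gives the deep estimate of [1]: every $f\in W_m^{n,2}$ is within $\epsilon$ of a one-channel network with $C(l/\epsilon)^{2/m}$ units per node.

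The lower bounds use only one property of the architecture. Let $x$ denote the variables below $v$, and $y$ the others. The output depends on $x$ only through $G_v(x)$, so for every $y$
$$G_v(x)=G_v(x')\quad\Longrightarrow\quad\|f-P_\theta\|\ge\tfrac12|f(x,y)-f(x',y)|.\tag{1}$$

### 3.3 Narrow networks

**Theorem 1.**

(a) *Suppose an inner node has $q_v<n_v=k$. Let $x,y\in I^k$ be the variables below $v$ and below its sibling. The polynomials*
$$f_a=\frac{\langle a,x\rangle\langle a,y\rangle}{2kn},\qquad\|a\|_1=1,$$
*belong to $W_m^{n,2}$. For any number of units and any rule, there is an $a$ with*
$$\|f_a-P_{\theta(f_a)}\|\ \ge\ \|f_a\|=\frac1{2kn}.$$

(b) *If $q_v\ge n_v$ at every inner node, then with enough units there are rules of arbitrarily small error.*

*Proof.* (a) Constituents $\alpha s+\beta t$ with $|\alpha|+|\beta|\le1/2$ lie in $W_m^2$. They produce $\langle a,x\rangle/k$ at $v$: weight the two children of each node in proportion to the $\ell_1$ mass of $a$ below them, and put the signs of $a$ at the first level. Do the same at the sibling. Use $st/4$ at their parent, and halve the value at each further ancestor. The result is $f_a$.

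For $\delta>0$ define $\xi(a)\in I^k$ by $\xi(a)_i=a_i/(|a_i|+\delta)$. Then $\xi$ is odd and $\langle a,\xi(a)\rangle\ge1-k\delta$. Let $G^a$ be the output of $v$ under the weights $\theta(f_a)$. Since $f_{-a}=f_a$, we have $G^{-a}=G^a$. Hence
$$a\mapsto G^a(\xi(a))-G^a(-\xi(a))$$
is a continuous odd map from a $(k-1)$-sphere to $\mathbb R^{q_v}$. By the Borsuk–Ulam theorem it has a zero. At that zero, (1) with $y=\operatorname{sign}a$ gives error at least $(1-k\delta)/(2kn)$. Let $\delta\to0$ and use compactness.

(b) Take a finite $\epsilon$-net of $K$, and shallow networks $P_j$ within $\epsilon$ of its members. A partition of unity $(\psi_j)$ subordinate to the open $2\epsilon$-balls gives a shallow network $\sum_j\psi_j(f)P_j$ within $3\epsilon$ of $f$. Its weights are continuous in $f$. Place it at the root, and let every inner node approximate the identity map sufficiently well, with fixed weights. $\square$

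**Corollary 1.** *Given channel numbers admit rules of arbitrarily small error on $K$ if and only if the networks with these channel numbers are dense in all of $C(I^n)$.*

Indeed, the construction in (b) gives density. If $q_v<n_v$, then $G_v$ takes equal values at two antipodal boundary points of $I^{n_v}$, and by (1) the error on $\langle x,y\rangle$ is at least 1. So under continuity, compositional structure saves no channels at all.

### 3.4 Wide networks

Compositional structure still saves units.

**Theorem 2.** *For $0<\epsilon\le1/2$ there is a tree network with*
$$N\le\min\{\omega\,\epsilon^{-2/m},\ C(n/\epsilon)^C\}$$
*units and at most $N$ channels per node which has a rule of error at most $\epsilon$.*

The proof uses the following lemma, proved in the Appendix.

**Lemma 1.** *For $0<\epsilon\le1/2$ there are a finite simplicial complex $B$ of dimension*
$$D\le\min\{\omega\,\epsilon^{-2/m},\ C(n/\epsilon)^C\},$$
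*a continuous map $\beta:K\to B$, and a function $f_j\in W_m^{n,2}$ for each vertex $j$, such that $\|f-f_j\|\le\epsilon$ whenever the barycentric coordinate $\beta_j(f)$ is positive.*

Running networks for the active $f_j$ side by side would multiply the number of units by about $D$. The construction below makes the cost of $D$ additive.

*Proof of Theorem 2.* Put $p=\lceil C_0\log(n/\epsilon)\rceil$, with $C_0=C_0(m)$ large, and $\delta=\epsilon/(400np)$. Apply Lemma 1 with accuracy $\delta$, and fix constituents for each $f_j$. An operator on $C(I^{n_v})$ also acts on $C(I^n)$, in the variables below $v$, with the same norm.

**Step 1: sampling operators.** Let $d=\lceil Cl\delta^{-1/m}\rceil$, $d'=4npd$ and $r=2d+d'$. On every compact interval there are points $u_1,\dots,u_r$ and polynomials $\ell_1,\dots,\ell_r$ of degree less than $r$ such that
$$\sum_i|\ell_i|\le1+\frac1{2np},\qquad \sum_i\pi(u_i)\ell_i=\pi\quad\text{for every polynomial }\pi\text{ of degree}\le d.\tag{2}$$

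This is the discrete de la Vallée Poussin operator. On $I$, let $F_k\ge0$ be the Fejér kernel of degree $k-1$ and mean 1. Put $V=((d+d')F_{d+d'}-dF_d)/d'$, and let $t_1,\dots,t_r$ be equispaced on the circle. Take
$$u_i=\cos t_i,\qquad \ell_i(\cos t)=\frac{V(t-t_i)+V(t+t_i)}{2r}.$$
The Fourier coefficients of $V$ equal 1 up to degree $d$, and averaging over the $t_i$ is exact below degree $r$. This gives the reproduction property and the bound $(2d+d')/d'$ in (2). Other intervals follow by rescaling. On a one-point interval take $\ell_i=1/r$.

Fix a non-root node $v$. Write $f_j(x,y)=\Gamma_j(g_j(x),y)$, where $g_j$ is the function computed at $v$. Each $\Gamma_j(\cdot,y)$ is a composition of at most $l$ maps $I\to I$ whose first $m$ derivatives are bounded by 1. By the chain rule its $m$-th derivative is at most $Cl^{m-1}$. By Jackson's theorem it is within $\delta$ of a polynomial of degree $d$.

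Apply (2) to the range of $g_j$, obtaining $u_{ji}$ and $\ell_{ji}$. Choose points $z_{ji}$ with $g_j(z_{ji})=u_{ji}$, and define
$$T_{v,j}\phi=\sum_i\phi(z_{ji})\,\ell_{ji}\circ g_j,\qquad T_v=\sum_j\beta_jT_{v,j}\quad(\beta\in B).$$
These operators have norm at most $1+1/(2np)\le2$, and $\|T_{v,j}f_j-f_j\|\le3\delta$. For $\beta=\beta(f)$ it follows that
$$\|T_vf-f\|\le6\delta.\tag{3}$$

**Step 2: restoring low rank.** Averaging may have increased the rank, and we reduce it by taking a power. For inner $v$, factor $T_v=LA$ through the Euclidean space indexed by the pairs $(j,i)$:
$$A\phi=\big(\sqrt{\beta_j}\,\phi(z_{ji})\big)_{j,i},\qquad Lc=\sum_{j,i}\sqrt{\beta_j}\,c_{ji}\,\ell_{ji}\circ g_j.$$
Clearly $\|A\|\le\sqrt r$. Pointwise, $\sum_{j,i}\beta_j(\ell_{ji}\circ g_j)^2\le4$. Hence $\|L\|\le2$, and the matrix $M=AL$ has squared Hilbert–Schmidt norm at most $4r$.

Let $M_0$ be $M$ with its singular values clipped at $1/2$. It is the Hilbert–Schmidt projection of $M$ onto the operator-norm ball of radius $1/2$, so it is continuous and semialgebraic in $\beta$. At most $16r$ singular values are clipped, so $M-M_0$ has rank at most $16r$. Set
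$$S_v=L\,(M^{p-1}-M_0^{p-1})\,A.$$
Telescoping shows that $S_v$ has rank at most $\rho=16rp$. Since $T_v^p=LM^{p-1}A$,
$$\|S_v-T_v^p\|\le4\sqrt r\,2^{-p}\le\delta$$
when $C_0$ is large enough. Together with (3) this gives
$$\|S_v\|\le e^{1/n},\qquad\|S_vf-f\|\le13p\delta\quad\text{for }\beta=\beta(f).\tag{4}$$
For a leaf put $S_v=T_v$. Its range consists of polynomials of degree less than $r$, and (4) holds as well.

**Step 3: nested spaces.** Put $Q_v=S_v$ at the leaves and $Q_v=(Q_{v'}\otimes Q_{v''})S_v$ at inner nodes. Let $U_v(\beta)$ be the range of $Q_v$. Then $\dim U_v\le\rho$, and $U_v\subset U_{v'}\otimes U_{v''}$ at inner nodes.

Let $o$ be the root, and for $\beta=\beta(f)$ put
$$\tilde f=(Q_{o'}\otimes Q_{o''})f\in U_{o'}\otimes U_{o''}.$$
This applies each of the $2n-2$ operators $S_v$ once. By (4) and telescoping,
$$\|\tilde f-f\|\le 2n\cdot e^2\cdot13p\delta\le\epsilon/2.\tag{5}$$
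Each $Q_v$ reads its argument at a fixed finite set of points and takes values in a fixed space of polynomials. We therefore regard it as a matrix of fixed size, continuous and semialgebraic in $\beta$.

**Step 4: general position.** Let $q=\rho^2+D$, and let $v',v''$ be sibling inner nodes. We claim that there are vectors $\xi_{v',i},\xi_{v'',i}$, $1\le i\le q$, such that for *every* $\beta\in B$ the $q$ products
$$Q_{v'}\xi_{v',i}\otimes Q_{v''}\xi_{v'',i}\tag{6}$$
span $U_{v'}\otimes U_{v''}$.

If they fail to span at $\beta$, there is a linear functional $\lambda$ for which the bilinear form $\Omega(\xi,\xi')=\lambda(Q_{v'}\xi\otimes Q_{v''}\xi')$ is nonzero but vanishes on all $q$ pairs. For fixed $\beta$, forms of this type make up a vector space of dimension at most $\rho^2$. So the pairs $(\beta,\Omega)$ with $\Omega$ of unit norm form a semialgebraic set of dimension at most $D+\rho^2-1$.

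For each such pair, the tuples on which $\Omega$ vanishes form a product of $q$ proper algebraic sets, which has codimension at least $q$. The union of all bad tuples thus has codimension at least 1. Any tuple outside it proves the claim.

**Step 5: the network.** Give each inner node $q$ channels, with intended outputs $Q_v(\beta(f))\,\xi_{v,i}$. The intended output of the root is $\tilde f$. All of these depend continuously on $f$. We show by induction on height that weights continuous in $f$ can compute them to any accuracy, uniformly on $K$, with a fixed number of units.

At height one, the intended outputs are polynomials of degree less than $r$ in each of two variables, with coefficients continuous in $f$. So $r^2$ units suffice.

At a higher node, each intended output is a linear combination of the products (6). Coefficients that are exact at one $f$ remain accurate in a neighbourhood of it. A partition of unity on $K$ therefore gives continuous coefficients with arbitrarily small error. These coefficients are bounded, so each product can be replaced by four fixed units at arbitrarily small cost. The resulting node is uniformly continuous in its inputs on compact sets, uniformly in $f$. By induction its children can supply those inputs as accurately as needed.

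Make the final error at most $\epsilon/2$ and use (5). The network has $N\le nr^2+4n(\rho^2+D)$ units. Both $r^2$ and $\rho^2$ are at most $C\Lambda^C\epsilon^{-2/m}$, and Lemma 1 bounds $D$. $\square$

## 4 Restarts: lower bounds and gaps

The experiments in [1] report the best of 200 runs. This suggests replacing channels by restarts.

**Theorem 3.** *Let $\mu=\min(m,2)$.*

(a) *If an inner node has $q=q_v<n_v$, then for any number of units and any $R$ rules*
$$E(\theta_1,\dots,\theta_R)\ge c\,n^{-3}(qR)^{-\mu m/2}.$$

(b) *For $0<\epsilon\le1/2$, the one-channel network with $C(l/\epsilon)^{2/m}$ units per node has $R\le\omega\,\epsilon^{-2/m}$ rules with $E\le\epsilon$.*

*Proof of (a).*

**Step 1: the targets.** Write $n_v=k=2s$, and split the variables below $v$ into pairs $x^1,\dots,x^s\in I^2$. Let $y$ be the variables below its sibling. Put $J=\lfloor\sqrt{qR}\rfloor+1$ and $L=J^2>qR$.

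Fix a smooth $\phi$ supported in the interior of $I^2$, odd in the first variable and nonnegative on the right half, with $\|\phi\|=\phi(1/2,0)=1$. Cut $I^2$ into $L$ equal squares, and let $\phi_j$ be the rescaled copy of $\phi$ on the $j$-th square. For $a$ in $\Sigma=\{a\in\mathbb R^L:\|a\|_\infty=1\}$ put
$$\gamma_a=\sum_ja_j\phi_j,\qquad g_a(x)=\sum_{i=1}^s\gamma_a(x^i).$$
With $\eta=cJ^{-m}\le1$ we have $\eta\gamma_a\in W_m^2$. Using the constituent $(u+w)/4$ above the first level, node $v$ computes $\eta g_a/s^2$, which is at most $\eta$ in modulus.

Some $h\in W_m^2$ equals $\eta^{\mu-2}uw/9$ on $|u|,|w|\le\eta$. For $m\ge2$ take $uw/9$. For $m=1$ take $\eta\,\zeta(u/\eta)\zeta(w/\eta)/9$, where $\zeta$ is smooth, is the identity on $I$, and has $|\zeta|\le2$ and $|\zeta'|\le1$. Put $h$ at the parent of $v$ and halve at each further ancestor. This shows that
$$f_a=\frac{4\eta^\mu}{9ns^3}\,g_a(x)g_a(y)\in W_m^{n,2},\qquad f_{-a}=f_a.$$
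Let $\Delta=\eta^\mu/(9ns^2)$. The maximum of $g_a$ is $s$. So by (1), a network with error less than $\Delta$ on $f_a$ satisfies
$$g_a(x)-g_a(x')\ge\tfrac12\quad\Longrightarrow\quad G_v(x)\ne G_v(x').\tag{7}$$

It suffices to show $E\ge\Delta$, so suppose $E<\Delta$. Then the open symmetric sets $O_i=\{a:\|f_a-P_{\theta_i(f_a)}\|<\Delta\}$ cover $\Sigma$. Take a centrally symmetric triangulation of $\Sigma$ in which each simplex lies in some $O_i$ and has $\ell_\infty$-diameter at most $1/2$. Let $\Sigma_i$ be the subcomplex of simplices contained in $O_i$.

**Step 2: choosing test points on a skeleton.** We construct a continuous map $\xi$ from the $(k-1)$-skeleton of $\Sigma$ to $I^k$ such that
$$g_a(\xi(a))-g_a(\xi(-a))\ge\tfrac12.\tag{8}$$

Use signed indices, with $a_{-j}=-a_j$ and $\phi_{-j}=-\phi_j$. Let $Y$ be a star with one arm for each $j\in\{\pm1,\dots,\pm L\}$, and let $\iota:Y\to Y$ exchange arms $j$ and $-j$.

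Define $\pi:Y\to I^2$ by sending the centre to a corner of $I^2$. Arm $j$ follows grid lines to square $|j|$, and then runs horizontally to a point where $\phi_j=1$, staying in the half where $\phi_j\ge0$. On arm $j$, therefore, $\gamma_a\circ\pi$ is $a_j$ times a number in $[0,1]$, and this number is 1 at the tip.

For a nonempty set $A$ of signed indices, let $Z(A)\subset Y^k$ consist of the tuples whose entries lie on arms in $A$, with at least one entry at a tip. This space is homeomorphic to the $k$-fold join of the finite set $A$, so it is $(k-2)$-connected. The involution
$$\kappa(t_1,\dots,t_k)=(\iota t_{s+1},\dots,\iota t_k,\iota t_1,\dots,\iota t_s)$$
maps $Z(A)$ onto $Z(-A)$.

For a simplex $\tau$ let $A(\tau)=\{j:a_j=1\text{ for some }a\in\tau\}$. This set is nonempty, increases with $\tau$, and satisfies $A(-\tau)=-A(\tau)$. We define a map $t$ on the $(k-1)$-skeleton, with
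$$t(\tau)\subset Z(A(\tau)),\qquad t(-a)=\kappa\,t(a),$$
by induction on dimension. From each antipodal pair choose one simplex, extend $t$ over it from its boundary using $(k-2)$-connectedness, and define $t$ on the other by symmetry.

Put $\xi(a)=(\pi t_1(a),\dots,\pi t_s(a))$. The left side of (8) is
$$\sum_{i\le s}\gamma_a(\pi t_i(a))+\sum_{i>s}\big(-\gamma_a(\pi\iota t_i(a))\big).$$
If $a\in\tau$ and $j\in A(\tau)$, then $a_j\ge1/2$. So every term is nonnegative, and a term at a tip is at least $1/2$. This proves (8).

**Step 3: cup products.** Let $G^{i,a}$ be the output of $v$ under the weights $\theta_i(f_a)$. Since $q\le k-1$, the map
$$a\mapsto G^{i,a}(\xi(a))-G^{i,a}(\xi(-a))\in\mathbb R^q$$
is defined on the $q$-skeleton of $\Sigma_i$. It is odd, and by (7) and (8) it has no zero. Normalizing gives an odd map to $S^{q-1}$.

Let $\alpha$ generate $H^1(\Sigma/\pm;\mathbb F_2)$, where $\Sigma/\pm=\mathbb{RP}^{L-1}$. On the $q$-skeleton of $\Sigma_i/\pm$, the class $\alpha$ is pulled back from $\mathbb{RP}^{q-1}$, so $\alpha^q$ vanishes there. Restriction to the $q$-skeleton is injective on $H^q$. Hence $\alpha^q$ vanishes on $\Sigma_i/\pm$, and it lifts to $H^q(\Sigma/\pm,\Sigma_i/\pm)$.

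The $\Sigma_i$ cover $\Sigma$, so the product of these $R$ lifts lies in $H^{qR}(\Sigma/\pm,\Sigma/\pm)=0$. Thus $\alpha^{qR}=0$. This is false, because $qR\le L-1$. $\square$

*Proof of (b).* Apply Lemma 1 with accuracy $\epsilon/2$, and let $R=D+1$. Let $\beta_S(f)$ be the coordinates of $\beta(f)$ in the barycentric subdivision of $B$, indexed by the simplices $S$ of $B$. For each cardinality $|S|$, at most one of them is positive. If $\beta_S(f)>0$, then $\beta_j(f)>0$ for all $j\in S$.

For each $S$ choose a vertex $j\in S$, and weights $\theta_S$ of a one-channel network within $\epsilon/2$ of $f_j$. Define
$$\theta_i(f)=\sum_{|S|=i}\min\{1,R\beta_S(f)\}\,\theta_S,\qquad i=1,\dots,R.$$
Each $f$ has some $\beta_S(f)\ge1/R$. Then $\theta_{|S|}(f)=\theta_S$, whose error is at most $\epsilon$. $\square$

**Corollary 2.** *Fix $n$. The least number of rules with which one-channel networks reach error $\epsilon$ is $\epsilon^{-2+o(1)}$ for $m=1$. For $m\ge2$ it lies between a constant times $\epsilon^{-1/m}$ and $\epsilon^{-2/m-o(1)}$.*

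## 5 Notes on channels and training

1. *Scope of the lower bounds.* They use only (1) and the joint continuity of $G_v$ in weights and inputs. They hold for ReLUs, for nodes that are themselves deep networks, and with or without weight sharing.

2. *Gradient descent.* Fix the initial weights, sample points, mini-batches, step sizes and number of steps. With square loss and smooth $\sigma$, the final weights are a continuous function of the labels, so the run is a rule. Theorem 3(a) therefore applies to any $R$ such runs. The bad target is chosen after the random seeds. We do not claim that a fixed target fails with high probability.

3. *Low rank and bottlenecks.* The authors of [1] relate their network to multi-channel networks by inserting virtual linear units, and predict weight matrices of low rank. Theorem 1 is compatible with that prediction. In its example, the rank-one matrix $aa^{\mathsf T}$ is a continuous function of the target, but no choice of the factor $a$ is. The obstruction comes from factoring the matrix through few channels.

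## 6 How many channels are needed for a good rate?

Convergence needs exactly $n_v$ channels at node $v$, while Theorem 2 uses $\epsilon^{-2/m-o(1)}$. We do not know whether a number of channels independent of $\epsilon$ allows an exponent independent of $n$.

Two further gaps remain. Theorem 2 matches [1] in units, but its dense connections use $\epsilon^{-4/m-o(1)}$ weights. For $m\ge2$, the two exponents in Corollary 2 differ by a factor of two.

## Appendix: proof of Lemma 1

We give one construction for each of the two bounds on $D$.

### A.1 The bound $\omega\,\epsilon^{-2/m}$

We use the following fact from [18], a consequence of the Johnson–Lindenstrauss lemma and Kirszbraun's theorem.

> If $S\subset\mathbb R^M$ has a Euclidean $\delta$-net of at most $e^h$ points, with $h\ge1$, then there are $d\le Ch$, a 1-Lipschitz map $A:\mathbb R^M\to\mathbb R^d$ and a 2-Lipschitz map $A':\mathbb R^d\to\mathbb R^M$ with $|s-A'(A(s))|_2\le3\delta$ on $S$.

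We apply it repeatedly to thresholded residuals. Repeated refinement through nonlinear maps into Hilbert space is an idea from nearest neighbour search [20].

Restrict all functions to a grid of $M\le(C/\epsilon)^n$ points that is $\epsilon/10$-dense in $I^n$ for the max norm. Put
$$t=\big\lceil\sqrt{\Lambda/\log\Lambda}\,\big\rceil,\quad\tau=\frac{\epsilon}{10(t+1)},\quad\lambda=\Big(\frac{\tau}{\sqrt M}\Big)^{1/t},\quad\rho_j=\lambda^j\sqrt M,\quad\eta=\frac{\lambda\tau}{18}.$$
We construct continuous codes $c_i:K\to\mathbb R^{d_i}$, each with range in a ball of radius $\sqrt M$, and 2-Lipschitz maps $A_i'$. The partial sums $z_j=\sum_{i<j}A_i'(c_i(f))$ will satisfy
$$f-z_j=u+w,\qquad|u|_\infty\le j\tau,\quad|w|_2\le\rho_j.\tag{9}$$
This holds for $j=0$.

Assume (9) for some $j<t$. Let $s_j(f)$ be obtained from $f-z_j$ by moving each coordinate toward zero by $(j+1)\tau$, stopping at zero. Coordinatewise, $|s_j|\le(|w|-\tau)_+$. So $|s_j|_2\le\sqrt M$, and $s_j$ has at most $\rho_j^2/\tau^2$ nonzero entries.

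Partition $K$ according to a net of radius $\eta$ for $f$ and nets of radius $\eta/(2t)$ for each of $c_0(f),\dots,c_{j-1}(f)$. With $D_j=\sum_{i<j}d_i$, the logarithm of the number of cells is at most
$$H(\eta)+D_j\log(1+4t\sqrt M/\eta)\le H(\eta)+C\Lambda D_j.$$
Within a cell, $f$ and $z_j$ each vary by at most $2\eta$ in every coordinate. By the bound on supports, $s_j$ varies by at most $4\sqrt2\,\eta\rho_j/\tau\le\rho_{j+1}/3$ in Euclidean norm.

Apply the quoted fact to $s_j(K)$, obtaining $A_j$ and $A_j'$, and put $c_j=A_j\circ s_j$. Then
$$f-z_{j+1}=(f-z_j-s_j)+(s_j-A_j'(c_j)),$$
which is (9) for $j+1$. Moreover $D_{j+1}\le C\Lambda(D_j+H(\eta))$.

Since $\log(1/\lambda)\le C\Lambda/t$, we obtain
$$D:=D_t\le(C\Lambda)^tH(\eta)\le\omega\,\epsilon^{-2/m}.$$
As $\rho_t=\tau$, the full code $c(f)\in\mathbb R^D$ determines $f$ on the grid within $\epsilon/10$. Members of $K$ are 1-Lipschitz, so the fibres of $c$ have diameter at most $2\epsilon/5$. By compactness, $\|f-f'\|\le\epsilon/2$ whenever $c(f)$ and $c(f')$ are close enough.

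Let $B$ be a sufficiently fine triangulation of a cube containing $c(K)$, and let $\beta=c$. If the open star of a vertex $j$ contains some $c(f)$, choose $f_j\in W_m^{n,2}$ within $\epsilon/2$ of one such $f$. Otherwise put $f_j=0$. These choices satisfy the lemma.

### A.2 The bound $C(n/\epsilon)^C$

We use exponential shifts, as in [21]. Let $\eta=\epsilon/3$, and let $f_1,\dots,f_M\in W_m^{n,2}$ be an $\eta$-net of $K$ with $\log M\le H(\eta)$. Let $X_j$ be independent exponential variables of mean $w=\eta/\log(4M)$. With probability at least $3/4$, all of them are at most $\eta$. Define scores $s_j(f)=X_j-\|f-f_j\|$.

For fixed $f$, the probability that more than $D$ scores lie within $3w$ of the largest is at most $(1-e^{-3})^D$. To see this, condition on the $(D+1)$-st largest score and on the set of indices above it. By memorylessness, each of those $D$ scores independently exceeds it by more than $3w$ with probability at least $e^{-3}$.

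Take $D=\lceil CH(w)\rceil\le C(n/\epsilon)^C$. By a union bound, there are shifts $X_j\le\eta$ for which this event occurs at no point of a $w$-net of $K$. The scores are 1-Lipschitz in $f$. So at every $f\in K$, at most $D$ scores lie within $w$ of the largest.

Let $\beta_j(f)$ be proportional to $(s_j(f)-\max_is_i(f)+w)_+$, with sum 1. This maps $K$ continuously to the $(D-1)$-skeleton of a simplex. The largest score is at least $-\eta$, so $\beta_j(f)>0$ implies $\|f-f_j\|\le2\eta+w\le\epsilon$. $\square$
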